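\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newcommand{\rmk}[1]{\paragraph{Remark}{\it #1}}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\PC}{\mathcal P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{Shortest Paths in the Geometry of\\ Stein Variational Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein variational gradient descent (SVGD) descends the KL divergence in a transport metric that charges each velocity field its RKHS norm. This paper determines how large that metric is, on the torus of dimension $d\ge2$. For Gaussian and other analytic kernels, the length needed to carry a bounded density to within Wasserstein distance $\eps$ of an arbitrary target is $\eps^{-d/(d+2)}$, up to logarithmic factors. The exponent is sharp, and is below one in every dimension. For Mat\'ern kernels the length is of order $\log(1/\eps)$. We also find the sharp exponent for smooth targets when $d\ge3$, and the distance between two independent samples of size $n$: it is $n^{1/(d+1)}$ up to logarithms for analytic kernels, and of order $\log n$ for Mat\'ern kernels. With the Gaussian kernel, the gradient flow itself can need a path of length $\exp(c/\eps^2)$. Its slowness is therefore not forced by the RKHS constraint.
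\end{abstract}

\section{Introduction}
Stein variational gradient descent (SVGD) \cite{lw} approximates a distribution by moving particles along velocity fields taken from a reproducing kernel Hilbert space (RKHS) $\HH$. Liu \cite{liu} identified its mean-field limit as the gradient flow of the KL divergence for a new distance $W_\HH$, in which the length of a path is the time integral of the $\HH$-norm of its velocity. This \emph{Stein distance} does for SVGD what the 2-Wasserstein distance does for Langevin dynamics. It also limits every other sampler that moves mass with fields in $\HH$, whether annealed, accelerated or preconditioned, because none of them can use less length than a shortest path.

Much is now known about the gradient flow. There are time-averaged rates \cite{korba,bbg}, exponential rates for singular kernels \cite{csw}, and local polynomial rates for Riesz kernels on the torus \cite{cccf}. What is known about the distance is mostly infinitesimal or qualitative. Duncan, N\"usken and Szpruch \cite{dns} derive its geodesic equations and Hessians. The underlying metric on diffeomorphisms is studied in shape analysis \cite{bv,at}, and a Barron-norm analogue is proposed in \cite{db}. The closest results come from control theory. Agrachev and Sarychev \cite{as} show that trigonometric fields of degree two can match finite point sets and approximate diffeomorphisms of the torus, without a bound on the cost. For ReLU fields, Ruiz-Balet and Zuazua \cite{rz} obtain upper bounds by treating points or cells in turn. Cheng, Li, Lin and Shen \cite{clls} identify the minimal approximation time with a geodesic distance, and compute it for ReLU fields in one dimension. To our knowledge, the order of the length needed to reach a general target has not been determined for any smooth kernel in dimension $d\ge2$.

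One might expect this length to be enormous. With the Gaussian kernel, a unit field that oscillates at scale $\eps$ has norm $\exp(c/\eps^2)$. Even at unit cost per cell, there are $\eps^{-d}$ cells to fill. We show that both estimates are far too pessimistic, and find the true order:
\begin{center}
\begin{tabular}{lcc}
\toprule
Length needed to & analytic kernels (up to logs) & Mat\'ern kernels\\
\midrule
match two samples of size $n$ & $n^{1/(d+1)}$ & $\log n$\\
reach any target within $\eps$ & $\eps^{-d/(d+2)}$ & $\log(1/\eps)$\\
reach any $C^s$ target within $\eps$, $d\ge3$ & $\eps^{-d/((d+2)(s+1))}$ & $O(\log(1/\eps))$\\
\bottomrule
\end{tabular}
\end{center}
The short paths record the target in an exponentially small perturbation, which is cheap, and then amplify it with a chaotic flow.

\section{SVGD and the Stein Distance}
We work on $\T^d=(\R/2\pi\Z)^d$ with $d\ge2$. The flat distance is $|x-y|$, and densities are taken with respect to the uniform probability measure. Let
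$$k(x,x')=\sum_{m\in\Z^d}\lambda_m e^{im\cdot(x-x')},\qquad \lambda_m=\lambda_{-m}\ge0,$$
and let $\HH$ be its RKHS of vector fields, with $\|\phi\|_\HH^2=\sum_m|\hat\phi(m)|^2/\lambda_m$. For a smooth positive target density $p$, mean-field SVGD is the equation
\begin{equation}\label{svgd}
\partial_t\mu_t=-\nabla\cdot(\phi^*_t\mu_t),\qquad
\phi^*_t=\E_{x\sim\mu_t}[\nabla\log p(x)k(x,\cdot)+\nabla_xk(x,\cdot)].
\end{equation}
By \cite{liu}, it satisfies $\frac{d}{dt}\KL(\mu_t\,\|\,p)=-\|\phi^*_t\|_\HH^2$, and it is the gradient flow of $\KL(\cdot\,\|\,p)$ for
$$W_\HH(\mu,\nu)=\inf\Big\{\int_0^1\|\phi_t\|_\HH\,dt\ :\ \partial_t\rho_t=-\nabla\cdot(\phi_t\rho_t),\ \rho_0=\mu,\ \rho_1=\nu\Big\}.$$
We treat two classes of kernels.
\begin{itemize}
\item[(A)] \emph{Analytic kernels:} $\lambda_m\le Ce^{-c|m|}$, and $\lambda_m>0$ for $|m|_\infty\le2$. Examples are the periodized Gaussian kernel, and the Gaussian and inverse multiquadric kernels in chordal distance, with any bandwidth.
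\item[(S)] \emph{Kernels of finite smoothness:} $\lambda_m\ge c(1+|m|)^{-C}$, and $\sum_m\lambda_m|m|^{2r}<\infty$ for some $r\in(1,2]$. This covers the periodic Mat\'ern kernels with smoothness parameter greater than one.
\end{itemize}
In both cases $\HH$ embeds in $C^r$, where we put $r=2$ under (A). The continuity equation is then solved by pushing forward along the flow of $\phi_t$. Let $\len\Phi$ be the infimum of $\int\|\phi_t\|_\HH\,dt$ over all flows that end at the diffeomorphism $\Phi$. Then
$$W_\HH(\mu,\nu)=\inf\{\len\Phi:\Phi\mu=\nu\}.$$
The length is subadditive under composition and unchanged by inversion. Gr\"onwall's inequality gives
\begin{equation}\label{gron}
\|\Phi^{\pm1}-\id\|_{C^r}\le Ce^{C\len\Phi},
\end{equation}
where $\Phi-\id$ is the periodic displacement of the flow.

We measure accuracy in the 1-Wasserstein distance $W_1$, which on $\T^d$ is equivalent to the bounded Lipschitz metric used in \cite{liu}. The initial measure $\mu_0$ always has a density bounded by $Q$. Constants $c,C>0$ may change from line to line. They depend only on $d$, the kernel, $Q$, and the fixed parameters $\kappa,s$ below. The degree of a trigonometric polynomial is the largest $|m|_\infty$ in its spectrum.

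\section{Length of Optimal Stein Transport}
We first find the distance between two sets of $n$ particles (Section~\ref{s:sample}). The tools developed there lead to our main theorem, on approximating an arbitrary target (Section~\ref{s:main}), and to its version for smooth targets (Section~\ref{s:smooth}). Section~\ref{s:svgd} compares the short paths with the one taken by SVGD. The longer proofs are in the Appendix.

\subsection{Large Sample Asymptotic of the Stein Distance}\label{s:sample}
All our lower bounds on $W_\HH$ come from counting short flows. Let $\mathcal N(L,\delta)$ be the number of balls of radius $\delta$, in the uniform metric, needed to cover $\{\Phi:\len\Phi<L\}$.

\begin{lem}\label{l:ent}
For $L\ge1$ and $\delta\le1/2$,
$$\log\mathcal N(L,\delta)\le
\begin{cases}CL\,(L+\log(1/\delta))^{d+1}&\text{under (A)},\\ C(e^{CL}/\delta)^{d/r}&\text{under (S)}.\end{cases}$$
\end{lem}

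This bound explains the exponents. A path of length $L$ has about $L$ stages, and amplifies perturbations by at most $e^{CL}$. Under (A), each stage has about $L^d$ Fourier coefficients larger than $e^{-CL}$, and each has about $L$ relevant digits. A path thus holds at most $L^{d+1}$ numbers, or $L^{d+2}$ bits. The work is to show that all of this capacity can be used. We need an amplifier, and a way to make small independent adjustments.

\begin{lem}\label{l:scr}
Assume (A) or (S), and let $0<\sigma<1/2$. There is a random diffeomorphism $U$ with $\len U\le C\log(1/\sigma)$ such that, whenever $|x-x'|\ge\sigma$, the law of $(Ux,Ux')$ is within $\sigma$ of uniform in total variation. Consequently, if $X$ is a $\sigma$-separated set of $M\ge2$ points and $D$ is a ball of measure $\beta$, then
\begin{equation}\label{hit}
\PP(U(X)\cap D=\emptyset)\le4\beta^{-2}(1/M+3\sigma).
\end{equation}
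The same holds on the subtorus formed by any two or more coordinates, with $U$ acting on these coordinates alone.
\end{lem}

Put $T_n=n^{1/(d+1)}\log^2n$ under (A), and $T_n=\log n$ under (S).

\begin{lem}\label{l:loc}
Fix $\kappa\ge1$. Let $n$ be large and let $x^1,\dots,x^n$ be $n^{-\kappa}$-separated. If $\max_i|h^i|\le\delta\le e^{-CT_n}$, then there is a diffeomorphism $\Phi$ with
$$\Phi(x^i)=x^i+h^i\ \text{ for all }i,\qquad \len\Phi\le CT_n,\qquad \|\Phi-\id\|_{C^1}\le n^C\delta.$$
\end{lem}

\begin{thm}\label{t:part}
Assume (A) or (S), fix $\kappa\ge1$, and let $n$ be large.

1. For any two $n^{-\kappa}$-separated configurations $(x^i)_{i\le n}$ and $(y^i)_{i\le n}$, there is $\Phi$ with $\Phi(x^i)=y^i$ for all $i$ and $\len\Phi\le CT_n$.

2. Let $\hat\mu_n,\hat\nu_n$ be the empirical measures of independent i.i.d.\ samples from two densities bounded by $Q$. With probability at least $1-C/n$,
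\begin{align*}
cn^{1/(d+1)}&\le W_\HH(\hat\mu_n,\hat\nu_n)\le Cn^{1/(d+1)}\log^2n&&\text{under (A)},\\
c\log n&\le W_\HH(\hat\mu_n,\hat\nu_n)\le C\log n&&\text{under (S)}.
\end{align*}
\end{thm}
\begin{proof}
1. Take $\delta=e^{-CT_n}$ from Lemma~\ref{l:loc}. Let $\beta$ be the measure of a ball of radius $\delta$, and put $M=\lceil16n/\beta^2\rceil$ and $\sigma=\delta/M$. The $\delta$-ball around $x^i$ contains $M$ points that are $\sigma$-separated. By \eqref{hit}, their images all miss the $\delta$-ball around $y^i$ with probability at most $1/(2n)$. Hence there are a single $U$ of length $O(T_n)$ and points $\tilde x^i$ with $|\tilde x^i-x^i|\le\delta$ and $|U\tilde x^i-y^i|\le\delta$ for all $i$. Lemma~\ref{l:loc} gives maps with $\Phi_1(x^i)=\tilde x^i$ and $\Phi_2(y^i)=U\tilde x^i$. Take $\Phi=\Phi_2^{-1}U\Phi_1$.

2. Both samples are $n^{-3}$-separated with probability at least $1-C/n$, so part 1 gives the upper bounds. For the lower bounds, condition on the first sample. A union bound over a $\delta$-net of flows and over all matchings gives
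$$\PP\big(W_\HH(\hat\mu_n,\hat\nu_n)<L\big)\le\mathcal N(L,\delta)\,n!\,(C\delta^d)^n.$$
Under (A), take $L=cn^{1/(d+1)}$ and $\delta=e^{-L}$. The logarithm of the right side is at most $CL^{d+2}+Cn\log n-dnL$, which is below $-nL$ for small $c$. Under (S), take $\delta=c'n^{-1/d}$ so that $n!\,(C\delta^d)^n\le e^{-n}$. Then $\log\mathcal N(L,\delta)\le Ce^{CL}n^{1/r}\le n/2$ for $L=c\log n$ with $c$ small.
\end{proof}

\rmk{Lemma~\ref{l:scr} follows the approach of Blumenthal, Coti Zelati and Gvalani \cite{bcg}, who prove exponential mixing for random sine shears by applying Harris's theorem to the motion of two points. Gaussian amplitudes make the proof short. Lemma~\ref{l:ent} rests on the classical entropy estimates of \cite{kt}.}

\subsection{Approximating an Arbitrary Target}\label{s:main}
For a class $\PC$ of targets, define the length needed to reach accuracy $\eps$ by
$$L_\HH(\eps,\PC)=\sup_{\nu\in\PC}\ \inf\{W_\HH(\mu_0,\mu):W_1(\mu,\nu)\le\eps\}.$$
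Theorem~\ref{t:part} places $L^{d+1}$ points exactly, but a point needs only $O(\log(1/\eps))$ digits here. The next lemma uses the remaining digits to place $L^{d+2}$ pieces of mass, up to logarithmic factors.

\begin{lem}\label{l:look}
Assume (A), fix $\kappa\ge1$, and let $N$ be a large power of $2^{d+2}$. There are a partition $A_0,\dots,A_{N-1}$ of $\T^d$ with $\mu_0(A_i)\le C/N$, and a set $E$ with $\mu_0(E)\ge1-N^{-\kappa}$, with the following property. For any points $y^0,\dots,y^{N-1}$ there is $\Phi$ such that
$$\len\Phi\le CN^{1/(d+2)}\log^3N,\qquad |\Phi(x)-y^i|\le N^{-\kappa}\quad\text{for }x\in A_i\cap E,$$
and
\begin{equation}\label{nocol}
(\mu_0\otimes\mu_0)\{(x,x')\in E^2:|\Phi(x)-\Phi(x')|\le N^{-C}\}\le N^{-\kappa}.
\end{equation}
\end{lem}

\begin{thm}\label{t:main}
Let $d\ge2$ and let $\PC$ be the set of all probability measures on $\T^d$. For all small $\eps$,
\begin{align*}
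c\,\eps^{-d/(d+2)}&\le L_\HH(\eps,\PC)\le C\eps^{-d/(d+2)}\log^3(1/\eps)&&\text{under (A)},\\
c\log(1/\eps)&\le L_\HH(\eps,\PC)\le C\log(1/\eps)&&\text{under (S)}.
\end{align*}
The lower bounds hold already for the class of smooth densities with values in $[1/2,3/2]$.
\end{thm}

\rmk{Under (A), our paths use only fields of degree at most two. In the worst case, a kernel with $5^d$ features is thus as efficient as the Gaussian or inverse multiquadric kernel, up to logarithmic factors. A polynomially decaying spectrum makes the paths exponentially shorter.}

\rmk{Packing many table entries into the digits of one number is the bit extraction technique for neural networks \cite{bmm,yar}. Storing a stack of digits in one coordinate of a planar map goes back to Moore \cite{moore}. Enlarging a small map by conjugating it with a dilation is standard in the study of distortion in transformation groups \cite{cf}. Here every step must be a diffeomorphism generated by a fixed finite set of fields, with no spare coordinates.}

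\subsection{Smooth Targets}\label{s:smooth}
For $s>0$, let $\PC_s$ be the set of densities $p\ge1/2$ with H\"older norm $\|p\|_{C^s}\le2$. The same kernel makes optimal use of every order of smoothness.

\begin{thm}\label{t:smooth}
Assume (A), and let $d\ge3$ and $s>0$. For all small $\eps$,
$$c\,\eps^{-\frac d{(d+2)(s+1)}}\le L_\HH(\eps,\PC_s)\le C\eps^{-\frac d{(d+2)(s+1)}}\log^4(1/\eps).$$
\end{thm}

The proof sends the mass to the nodes of a quadrature rule, and then imitates a convolution by a flow. We construct the rule by the fixed point method that Bondarenko, Radchenko and Viazovska \cite{brv} used for spherical designs.

\subsection{Comparison with SVGD Dynamics}\label{s:svgd}
Smooth kernels damp high frequencies very slowly, as observed in \cite{cccf}. A symmetry argument turns this observation into a bound on the length of the nonlinear flow.

\begin{pro}\label{p:svgd}
Let $\lambda_m=e^{-b|m|^2}$, let $\mu_0$ be uniform, and let $p=1+\frac12\cos(Mx_1)$ for an integer $M\ge1$. If the solution of \eqref{svgd} satisfies $W_1(\mu_t,p)\le1/(8M)$, then
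$$\sqrt t\ \ge\ \int_0^t\|\phi_\tau^*\|_\HH\,d\tau\ \ge\ \frac cM\,e^{bM^2/2}.$$
\end{pro}
\begin{proof}
The first inequality follows from Cauchy--Schwarz, since $\int_0^t\|\phi^*_\tau\|_\HH^2\,d\tau\le\KL(\mu_0\,\|\,p)\le1$. The solution is unique because the interaction is smooth \cite{dob}. It therefore inherits invariance under $x\mapsto-x$, under translation of $x_1$ by $2\pi/M$, and under all translations of the other coordinates. So $\phi^*_\tau$ contains only the frequencies $(jM,0,\dots,0)$ with $j\ne0$, and $\|\phi^*_\tau\|_\infty\le Ce^{-bM^2/2}\|\phi^*_\tau\|_\HH$. The test function $\cos(Mx_1)/M$ shows that $W_1(\mu_0,p)\ge1/(4M)$. Hence $\int_0^t\|\phi^*_\tau\|_\infty\,d\tau\ge W_1(\mu_0,\mu_t)\ge1/(8M)$.
\end{proof}

For accuracy $\eps=1/(8M)$, SVGD thus travels a length of at least $\exp(c/\eps^2)$, while a path of length $o(1/\eps)$ exists. The comparison can also be made in time. Among flows on $[0,t]$ that obey the same budget $\int_0^t\|\phi_\tau\|_\HH^2\,d\tau\le1$, the best worst-case error is $t^{-1/2-1/d}$ up to logarithms, by Theorem~\ref{t:main}. The worst-case error of SVGD, over densities with values in $[1/2,3/2]$, is at least $c(\log t)^{-1/2}$.

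\section{Conclusion and Open Questions}
We have determined, up to logarithmic factors, the price of restricting transport to an RKHS. It is sublinear in $1/\eps$ for analytic kernels and logarithmic for Mat\'ern kernels, so steepest descent can be exponentially wasteful in this geometry.

The results have limits. The paths use full knowledge of the target, switch fields many times, and require high precision. They are not a sampling algorithm, and it is open how much of the gain can be obtained from the score function alone. The exponents stay bounded in $d$, but we do not track the constants. We control the weak error only, and the corresponding question in KL divergence is open. So are the exact logarithmic factors under (A), the case $d=2$ of Theorem~\ref{t:smooth}, and the problem on $\R^d$, where a path can spread mass over a growing region and the exponents may differ.

\appendix
\numberwithin{equation}{section}
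\section{Length of Optimal Stein Transport}

\subsection{Proof of Lemma~\ref{l:ent}}
\begin{proof}
A ball of radius $R$ in $C^r(\T^d)$ has uniform $\delta$-entropy at most $C(R/\delta)^{d/r}$ \cite{kt}. With \eqref{gron}, this proves the claim under (S).

Under (A), there is $a>0$ such that the fields in the unit ball of $\HH$ extend holomorphically, with a uniform bound, to $|\mathrm{Im}\,x|<2a$. So if $\len\Psi<c_0$ with $c_0$ small, then $\Psi$ is 2-Lipschitz, and $\Psi-\id$ is holomorphic and bounded by $a$ on $|\mathrm{Im}\,x|<a$. Its Fourier coefficients decay exponentially. Truncating at degree $C\log(1/\eta)$ and rounding the coefficients shows that this class has an $\eta$-net of size $\exp(C\log^{d+1}(1/\eta))$. The net may be taken inside the class.

A map of length less than $L$ is a composition of $t\le CL$ such maps. Replacing each by a net element changes the composition by at most $2^t\eta$. Take $\eta=2^{-t}\delta$.
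\end{proof}

\subsection{Proof of Lemma~\ref{l:scr}}
We use Harris's theorem in the following form \cite{hm}. Let a Markov kernel $P$ satisfy $PV\le\gamma V+C$ for some finite $V\ge0$ and $\gamma<1$. Suppose that on each sublevel set of $V$ the measures $P(z,\cdot)$ dominate a common nonzero measure. Then $P$ has a unique invariant law $\pi_*$, and $\|P^t(z,\cdot)-\pi_*\|_{TV}\le Ce^{-ct}(1+V(z))$.

\begin{proof}
Fix $K\ge2$. A \emph{sweep} applies, for $a=1,\dots,d$ in turn, the shear
$$x_a\gets x_a+K\sum_{b\ne a}(A_{ab}\cos x_b+B_{ab}\sin x_b),$$
with fresh independent standard Gaussian coefficients. Each shear is the flow of a field of degree one. The difference $z=x-x'$ is a Markov chain on $\T^d\setminus\{0\}$. In step $a$, the coordinate $z_a$ receives a centered Gaussian increment with variance
$$4K^2\sum_{b\ne a}\sin^2(z_b/2)\ge(2K/\pi)^2\max_{b\ne a}|z_b|^2.$$
The uniform law is invariant.

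For $w\in\T$, $\tau\ge0$ and a standard Gaussian $\xi$, with $|\cdot|$ the distance to $0$ in $\T$,
\begin{equation}\label{neg}
\E|w+\tau\xi|^{-1/2}\le C\max(|w|,\tau)^{-1/2}+C.
\end{equation}
Indeed, the density of $w+\tau\xi$ is at most $C(1+1/\tau)$, which settles the case $|w|\le\tau$. If $|w|>\tau$, the density is at most $C/|w|$ within distance $|w|/2$ of $0$.

Let $V(z)=|z|_\infty^{-1/2}$, and let $z'$ be the state after one sweep. Applying \eqref{neg} to the first two steps gives, with constants independent of $K$,
$$\E|z_1'|^{-1/2}\le CV(z)+C,\qquad \E V(z')\le\E|z_2'|^{-1/2}\le CK^{-1/2}V(z)+C.$$
Fix $K$ so that $CK^{-1/2}\le1/2$. If $V(z)\le R$, the second bound shows that $|z_2'|\ge c_R$ with probability at least $1/2$. On this event, the first coordinate has a density bounded below in the next sweep. When its new value has size at least one, so do all later coordinates, conditionally. Hence the two-sweep kernel dominates a multiple of the uniform law on $\{|z_1|\ge1\}$, and Harris's theorem applies to it.

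Let $U$ consist of $t=2\lceil C\log(1/\sigma)\rceil$ sweeps and then an independent uniform translation. For $|x-x'|\ge\sigma$, the pair $(Ux,Ux')$ is within $\sigma/2$ of uniform. By a Gaussian tail bound, $\len U\le Ct$ outside an event of probability $e^{-t}\le\sigma/2$. On that event, replace $U$ by the identity. The construction works equally on any set of at least two coordinates.

The bound \eqref{hit} is trivial unless $\sigma\le\beta/2$. In that case the number of points of $U(X)$ in $D$ has mean at least $M\beta/2$ and variance at most $M+3\sigma M^2$. Apply Chebyshev's inequality.
\end{proof}

\subsection{Proof of Lemma~\ref{l:loc}}
We first show that a loop of length $O(L)$ produces about $L^{d+1}$ independent small motions. Let $F_L$ be the space of real vector fields with spectrum in $\{|m_1|\le L^2,\ |m_b|\le L\text{ for }b\ge2\}$.

\begin{lem}\label{l:freq}
Assume (A), and let $L$ be a large integer. For $w\in F_L$ with $\|w\|_\infty\le L^{-CL}$ there is a diffeomorphism $\Phi_w$, depending continuously on $w$, such that
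$$\len\Phi_w\le CL,\qquad\|\Phi_w-\id-w\|_{C^1}\le e^{-L}\|w\|_\infty.$$
\end{lem}
\begin{proof}
Write $z=e^{ix}$. For $|\alpha|<1$, consider the circle map $\zeta=(z-\bar\alpha)/(1-\alpha z)$. Direct computation gives
\begin{equation}\label{mob}
\frac1{1-\alpha z}=\frac{1+\alpha\zeta}{1-|\alpha|^2},\qquad
\frac{\partial\arg\zeta}{\partial x}=\frac{|1+\alpha\zeta|^2}{1-|\alpha|^2},\qquad
\frac{\partial\arg\zeta}{\partial t}=\frac{2\,\mathrm{Im}(\dot\alpha(\zeta+\bar\alpha))}{1-|\alpha|^2},
\end{equation}
where $\alpha$ depends on $t$ in the last formula. For $\alpha=(\alpha_1,\dots,\alpha_d)$, let $M_\alpha$ apply these maps coordinatewise. The last expression has degree one in $\zeta$. Therefore $\len(M_{\alpha'}M_\alpha^{-1})\le C\sum_b\int|d\alpha_b|/(1-|\alpha_b|)$ along any path from $\alpha$ to $\alpha'$.

Put $\rho_1=1-1/L$ and $n_1=2L^2$, and for $b\ge2$ put $\rho_b=L^{-d}$ and $n_b=2L$. The grid $\Gamma=\prod_b\{\rho_b\omega:\omega^{n_b}=1\}$ has $2^dL^{d+1}$ points. Starting and ending at $0$, visit them in an order in which $\alpha_1$ goes once around its circle. The motion of $\alpha_1$ costs $O(L)$, and the other coordinates cost $O(L^{-d})$ per grid point. The whole tour costs $O(L)$.

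For $0\le m<n$ we have the identity
$$\frac{\rho^{-m}}n\sum_{\omega^n=1}\frac{\omega^{-m}}{1-\rho\omega z}=\frac{z^m}{1-\rho^nz^n}.$$
In the Fourier expansion of $w$, replace each factor $z_b^m$ by this expression with $(\rho,n)=(\rho_b,n_b)$. Use the complex conjugate for negative exponents, and take the real part of the result. This gives a field $\tilde w=\sum_{\alpha\in\Gamma}w_\alpha$, with each $w_\alpha$ linear in $w$. Since $\rho_b^{n_b}\le e^{-2L}$,
$$\|\tilde w-w\|_{C^1}\le L^Ce^{-2L}\|w\|_\infty.$$
Each component of $w_\alpha$ is a combination of products $\prod_bg_b$, where $g_b$ is $(1-\alpha_bz_b)^{-1}$ or its conjugate. The coefficients are at most $L^{CL}\|w\|_\infty$. By the first two formulas in \eqref{mob}, the pushforward $Y_\alpha=(M_\alpha)_*w_\alpha$ has degree at most two, and $\|Y_\alpha\|_\HH\le L^{CL}\|w\|_\infty$.

Let $\Phi_w$ be the composition of the time-one flows $\exp(w_\alpha)=M_\alpha^{-1}\exp(Y_\alpha)M_\alpha$, in the order of the tour. Then
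$$\len\Phi_w\le CL+\sum_\alpha\|Y_\alpha\|_\HH,\qquad
\|\Phi_w-\id-\tilde w\|_{C^1}\le C\Big(\sum_\alpha\|w_\alpha\|_{C^2}\Big)^2\le L^{CL}\|w\|_\infty^2.$$
Both claims follow when the constant in the hypothesis on $w$ is large enough.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:loc}]
Under (S), choose bump functions $\chi_i$ with disjoint supports, with $\chi_i=1$ within $n^{-\kappa}/4$ of $x^i$. The $\HH$-norm is dominated by a fixed Sobolev norm, so $\|\sum_i\chi_ih^i\|_\HH\le n^C\delta$. The time-one flow of this field has the required properties.

Assume (A). Put $\ell=\lceil C_1\log n\rceil$ and $L=\lceil(4n(2\ell)^d)^{1/(d+1)}\rceil$, and write $L_1=L^2$ and $L_b=L$ for $b\ge2$. The box $R=\{|z_b|\le2\pi\ell/L_b\text{ for all }b\}$ has measure at most $1/(4n)$. Let $D_b$ be the Dirichlet kernel of degree $\lfloor L_b/\ell\rfloor$, normalized by $D_b(0)=1$. It satisfies $|D_b(z)|\le\min(1,\pi\ell/(L_b|z|))$. Hence $\psi(z)=\prod_bD_b(z_b)^\ell$ has the spectrum allowed in $F_L$, with $\psi(0)=1$, $|\psi|\le1$, and $|\psi|\le2^{-\ell}$ outside $R$.

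Take $U$ from Lemma~\ref{l:scr} with $\sigma=n^{-\kappa}/4$. Say that $U$ \emph{isolates} $i$ if $Ux^j-Ux^i\notin R$ for all $j\ne i$. This has probability at least $1/2$. So for any set of indices, some realization isolates at least half of them. We can therefore split the indices into sets $I_1,\dots,I_t$, with $t\le1+\log_2n$, such that a map $U_e$ of length $O(\log n)$ isolates every index in $I_e$. By \eqref{gron}, the first two derivatives of $U_e^{\pm1}$ are at most $n^{C_0}$, where $C_0$ does not depend on $C_1$.

For $\xi\in(\R^d)^n$ with $|\xi|:=\max_i|\xi^i|\le2\delta$, define
$$w_e=\sum_{i\in I_e}\psi(\cdot-U_ex^i)\,\nabla U_e(x^i)\xi^i,\qquad\Psi_e=U_e^{-1}\Phi_{w_e}U_e.$$
Lemma~\ref{l:freq} applies because $L\log L=O(T_n)$. It gives $\|\Psi_e-\id\|_{C^1}\le n^C|\xi|$ and
$$\Psi_e(x^j)=x^j+\one_{j\in I_e}\xi^j+O\big(n^{2C_0+1}(2^{-\ell}+e^{-L})|\xi|+n^C|\xi|^2\big).$$
Choose $C_1$ large. Then $\Psi=\Psi_t\cdots\Psi_1$ sends $x^j$ to $x^j+\xi^j+\Delta^j(\xi)$, where $\Delta$ is continuous and $|\Delta(\xi)|\le|\xi|/2$. By Brouwer's theorem, $\xi\mapsto h-\Delta(\xi)$ has a fixed point in $\{|\xi|\le2\delta\}$. The corresponding $\Psi$ moves each $x^i$ exactly by $h^i$. It satisfies $\|\Psi-\id\|_{C^1}\le n^C\delta$ and has length $O(L\log n)=O(T_n)$.
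\end{proof}

\subsection{Proof of Lemma~\ref{l:look}}\label{a:look}
We use the chart $\bar x_a=\tan(x_a/2)$, and write $u=\bar x_1$ and $v=\bar x_2$. The fields $(1+\cos x_a)\partial_a$ and $\sin x_a\,\partial_a$ generate the \emph{translations} $\bar x_a\mapsto\bar x_a+\tau$ and the \emph{dilations} $\bar x_a\mapsto e^\tau\bar x_a$. The field $\partial_a$ generates the \emph{rotations} $x_a\mapsto x_a+\tau$. Each of these maps has length $O(|\tau|)$. They can also be applied conditionally on another coordinate.

\begin{lem}\label{l:sw}
Let $a\ne b$, $S\ge1$ and $\tau,\theta\in\R$. There is a map of length at most $C(|\tau|+|\theta|+S)$ that applies to coordinate $a$ a translation, dilation or rotation with parameter $\tau\chi(\bar x_b)$, and fixes the other coordinates. Here $\chi$ is within $e^{-S}$ of $\one_{\bar x_b>\theta}$ in $C^1$ on the set $e^{-S}\le|\bar x_b-\theta|\le e^S$. The same holds with $\one_{\bar x_b<\theta}$.
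\end{lem}
\begin{proof}
Translate $\bar x_b$ by $-\theta$. Run $\sin(2x_b)\partial_b$ for time $S$, which multiplies $\tan x_b$ by $e^{2S}$ and preserves each quadrant. Run the chosen field of coordinate $a$, multiplied by $(1+\sin x_b)/2$, for time $\tau$. Then undo the first two steps. With $y=\bar x_b-\theta$ and $f(y)=(1/y-y)/2$, this gives
$$\chi=\tfrac12+\tfrac12\,\mathrm{sign}(y)\,(1+e^{-4S}f(y)^2)^{-1/2}.$$
On the stated set, $|f|\le e^S/2$ and $|f'|\le e^{2S}$, which gives the estimate. For the opposite inequality use $(1-\sin x_b)/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:look}]
Write $N=nJ$ with $J=2^j$ and $n=J^{d+1}$. Put $\ell=\log N$ and $T=J\ell^2$, so that $T_n\le T$. For $x_1\in(-\pi,\pi)$ let
$$u_*(x)=\tfrac12+\tfrac12\tan\big(\tfrac12(x_1-\tfrac\pi2\,\mathrm{sign}\,x_1)\big)\in(0,1).$$
Under $\mu_0$, the variable $u_*$ has a bounded density. Let $A_i=\{\lfloor Nu_*\rfloor=i\}$, up to null sets. Decompose
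$$Nu_*=gJ+e+\varrho,\qquad g\in\{0,\dots,n-1\},\quad e\in\{0,\dots,J-1\},\quad\varrho\in[0,1).$$
Let $E$ be the set on which $|x_1|$, all the numbers $\pi-|x_a|$, and the distance from $u_*$ to $\Z/N$ are at least $N^{-\kappa-2}$. Then $\mu_0(E)\ge1-N^{-\kappa}$.

The $J$ cells with the same $g$ will share one real number $\omega_g$, whose digits list their $J$ destinations. We build the four parts of $\Phi$ from last to first, since this is the order in which the parameters are chosen. Points are written in the chart.

\paragraph{Step 1: from codes to destinations.}
For a code $\beta\in\{0,1\}^{B_0}$ put $t(\beta)=2+\sum_{l<B_0}\beta_l10^{-l}$. The $2^{B_0}$ points $(t(\beta),0,\dots,0)$ are $10^{-B_0}$-separated on the torus. Take $B_0=\lceil C\ell\rceil$ with $C$ large. Apply \eqref{hit} and a union bound to a cover of $\T^d$ by balls of radius $N^{-\kappa}/4$. We obtain a map $U$ of length $O(\ell)$ and codes $\beta^i$ such that
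$$|U(t(\beta^i),0,\dots,0)-y^i|\le N^{-\kappa}/2\qquad\text{for all }i.$$
The maps $U^{\pm1}$ are $N^{C_1}$-Lipschitz. Put $\zeta=N^{-C_1-\kappa-1}$. Choose an integer $B=O(\ell)$ with $B\ge B_0$ and $10^{-B}\le\zeta N^{-\kappa-1}$, and put $\eta=10^{-B}/(BJ)$.

\paragraph{Step 2: selecting one code from a list.}
Consider the instructions
$$v\gets v/10+\one_{u>1/2}+\one_{u>3/2};\qquad u\gets u-\one_{v>1/2}+\one_{v>3/2};\qquad u\gets10u\ \text{ if }v<3/2.$$
Implement them by Lemma~\ref{l:sw} with $S=O(\ell)$. This gives a map $G$ of length $O(\ell)$, acting only on $(u,v)$, that is within $\eta$ in $C^1$ of
$$(u,v)\mapsto\begin{cases}(10(u-b),\ v/10+b)&\text{on }\Omega_b=[b-0.4,b+0.4]\times[-1,3],\quad b=0,1,\\ (u,\ v/10+2)&\text{on }\Omega_2=[1.6,4]\times[-1,3].\end{cases}$$
From each of these rectangles, the new value of $v$ lies in $[-1,3]$.

Fix $g$. Let $b_0,b_1,\dots$ be the binary sequence that contains the code $\beta^{gJ+e}$ starting at position $eB$, for each $e<J$, and zeros elsewhere. There is $\omega_g$ such that the orbit $(u_t,v_t)=G^t(\omega_g,0)$ satisfies $|u_t-b_t|\le0.2$ for all $t$. To see this, suppose that $u_t$ maps a closed interval of initial values onto $[b_t-0.2,b_t+0.2]$. Then $u_{t+1}$ covers $[-1.9,1.9]$ there, so it maps a closed subinterval onto $[b_{t+1}-0.2,b_{t+1}+0.2]$. Intersect these nested intervals. Since $|u_t-b_t-u_{t+1}/10|\le\eta/10$, we have
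\begin{equation}\label{dig}
\Big|u_t-\sum_{l\ge0}b_{t+l}10^{-l}\Big|\le\eta.
\end{equation}

Now start from $(\omega_g+(2+\zeta\varrho)10^{-eB},0)$, and let $(\Delta u_t,\Delta v_t)$ be the difference between the two orbits. We claim that for $t\le eB$,
$$\Delta u_t=(2+\zeta\varrho)10^{t-eB}(1+O(t\eta)),\qquad|\Delta v_t|\le\Delta u_t.$$
If this holds at some $t<eB$, then $\Delta u_t\le0.22$, so by \eqref{dig} both points lie in the convex set $\Omega_{b_t}$. The mean value theorem gives $|\Delta u_{t+1}-10\Delta u_t|\le2\eta\Delta u_t$ and $|\Delta v_{t+1}|\le(0.1+2\eta)\Delta u_t$. The claim follows by induction.

At time $eB$, the first coordinate of the perturbed orbit is $t(\beta^{gJ+e})+\zeta\varrho+O(10^{-B})$, which lies in $[1.9,3.3]$. From then until time $BJ$, the orbit stays in $\Omega_2$ and this coordinate changes by at most $\eta$ per step. Let $\mathcal G$ be $G^{BJ}$ followed by $v\gets10^{-B}v$. Then $\len\mathcal G=O(T)$, and
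\begin{equation}\label{read}
\mathcal G\big(\omega_g+(2+\zeta\varrho)10^{-eB},0,\dots,0\big)=\big(t(\beta^{gJ+e})+\zeta\varrho,0,\dots,0\big)+O(10^{-B}).
\end{equation}
By \eqref{gron}, this remains true if the input has an error of at most $e^{-C_2T}$, for a suitable $C_2$. From now on let $S=C_3T$, where $C_3$ is a large constant.

\paragraph{Step 3: attaching the lists.}
If $g=\sum_lg_l2^l$ in binary, put $v_g=\sum_lg_l10^{-l}$. The $n$ points $(0,v_g,0,\dots,0)$ are $n^{-4}$-separated. Let $\delta=e^{-S/4}$. Lemma~\ref{l:loc} gives a map $\Psi$ of length $O(T)$ that sends them to $(\delta\omega_g,v_g,0,\dots,0)$, with $\|\Psi-\id\|_{C^1}\le N^C\delta$. Suppose that a point is within $\delta^2$ of
\begin{equation}\label{addr}
\big((2+\zeta\varrho)10^{-eB},v_g,0,\dots,0\big).
\end{equation}
Apply $u\gets\delta u$. The point is now within $O(\delta)$ of $(0,v_g,0,\dots,0)$, so $\Psi$ displaces it by $(\delta\omega_g,0,\dots,0)+O(N^C\delta^2)$. After $\Psi$, apply $u\gets u/\delta$ and $v\gets\delta v$. The result is the input of \eqref{read}, with error $O(N^C\delta)\le e^{-C_2T}$. This step has length $O(T)$.

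\paragraph{Step 4: computing the address.}
It remains to send each $x\in E$ to within $\delta^2=e^{-S/2}$ of \eqref{addr}. Consider the following program.
\begin{enumerate}
\item[(a)] Set $\bar x_2,\dots,\bar x_d$ to $0$. Put $v\gets v+\one_{u>0}$. Rotate $x_1$ by $-\pi/2$ if $v>1/2$, and by $\pi/2$ if $v<1/2$. Set $v$ to $0$, and put $u\gets(1+u)/2$.
\item[(b)] Repeat $\log_2N$ times: $v\gets v/10+\one_{u>1/2}$, then $u\gets2u-\one_{v>1/2}$.
\item[(c)] Put $u\gets2+\zeta u$. For $t=0,\dots,j-1$: multiply $u$ by $10^{-B2^t}$ if $v>1/2$; subtract $1$ from $v$ if $u<4\cdot10^{-B2^t}$; multiply $v$ by $10$.
\end{enumerate}
After (a) we have $(u,v)=(u_*,0)$. After (b) we have $u=\varrho$, and the decimal digits of $v$ are the binary digits of $gJ+e$, least significant first. In round $t$ of (c), we have $u\le3\cdot10^{-B2^t}$ if the multiplication took place, and $u\ge20\cdot10^{-B2^t}$ otherwise. So this round moves one binary digit of $e$ from $v$ into the exponent of $u$. The exact output is therefore \eqref{addr}.

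Implement ``set to $0$'' as multiplication by $e^{-S}$, and each conditional by Lemma~\ref{l:sw} with parameter $S$. There are $O(\ell)$ instructions, each of length $O(S)$. Along the exact run from $x\in E$, every tested quantity is at a distance between $10^{-BJ}$ and $N^C$ from its threshold, and all chart coordinates are at most $N^C$. Hence, while the accumulated error is below $e^{-S/2}$, an instruction multiplies it by at most $N^C$ and adds at most $N^Ce^{-S}$. The final error is at most $e^{C\ell^2-S}\le e^{-S/2}$.

\paragraph{Conclusion.}
Let $\Phi$ consist of Step 4, Step 3, $\mathcal G$ and $U$, in this order. Its length is $O(\ell T)=O(J\ell^3)$. For $x\in A_i\cap E$, \eqref{read} gives
$$|\Phi(x)-y^i|\le N^{-\kappa}/2+CN^{C_1}\zeta\le N^{-\kappa}.$$
Under $\mu_0$, the variable $t(\beta^i)+\zeta\varrho$ has density at most $C/\zeta$. So the pairs in $E^2$ that arrive within $10^{-B}$ of each other before $U$ have measure at most $C10^{-B}/\zeta\le N^{-\kappa}$. Since $U^{-1}$ is $N^{C_1}$-Lipschitz, \eqref{nocol} follows.
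\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}\label{a:main}
\begin{lem}\label{l:round}
Let $w_0,\dots,w_{N-1}\in[0,C/N]$ sum to one. For every probability measure $\nu$ there are points $y^i$ with $W_1(\sum_iw_i\delta_{y^i},\nu)\le CN^{-1/d}$. If $\nu$ has density at least $1/6$, there is a coupling that moves no mass by more than $CN^{-1/d}$.
\end{lem}
\begin{proof}
Cut $\T^d$ into $\lceil N^{1/d}\rceil^d$ equal cubes, listed so that consecutive cubes touch. Lay their $\nu$-masses along $[0,1]$ in this order, do the same with the $w_i$, and couple by overlap. Suppose the interval of $w_i$ spans $k_i+1$ consecutive cubes, and let $y^i$ be the center of the first. Its mass moves by at most $C(k_i+1)N^{-1/d}$, and $\sum_ik_i\le CN$. This gives the first claim. Under the lower bound on the density, $k_i\le C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
\emph{Upper bounds.} It suffices to reach accuracy $C\eps$. Under (A), choose $N\asymp\eps^{-d}$ as in Lemma~\ref{l:look}, with $\kappa=1$. Take the points $y^i$ from Lemma~\ref{l:round} with $w_i=\mu_0(A_i)$. Then $W_1(\Phi\mu_0,\nu)\le C\eps$, and $\Phi$ has the stated length.

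Under (S), cut the circle of $x_1$ into $N=\lceil\eps^{-d}\rceil$ equal arcs, and apply Lemma~\ref{l:round} to the masses of the corresponding slabs. Step 1 of Appendix~\ref{a:look} uses only Lemma~\ref{l:scr}. With the first two coordinates exchanged, it gives $U$ of length $O(\log N)$ and numbers $t_i\in[2,4]$ with $|U(0,t_i,0,\dots,0)-y^i|\le\eps$. Let $f$ be smooth and equal to $t_i$ on all but a fraction $\eps$ of the $i$-th arc, with derivatives of each fixed order bounded by a power of $N$. For $\delta=N^{-C}$, the shear $x_2\gets x_2+2\arctan(\delta f(x_1))$ has length at most one.

Multiply $\bar x_2,\dots,\bar x_d$ by $e^{-S}$, apply this shear, divide $\bar x_2$ by $\delta$, multiply $\bar x_1$ by $e^{-S}$, and apply $U$. Take $S=C\log N$ with $C$ large. Outside a set of mass $C\eps$, the $i$-th slab lands within $2\eps$ of $y^i$. The total length is $O(\log N)$.

\emph{Lower bounds.} We allow a parameter $s\ge0$ for later use. Let $\psi$ be a smooth nonzero bump with integral zero. Place disjoint copies $\psi_l$ of it, rescaled to width $h$, on a grid of about $h^{-d}$ cells. For small $c$, the densities $1+ch^s\sum_l\pm\psi_l$ take values in $[1/2,3/2]$, and lie in $\PC_s$ if $s>0$. By the Varshamov--Gilbert bound, there are $\exp(ch^{-d})$ sign patterns that pairwise differ in a fixed fraction of places. Test functions $ch\sum_l\pm\psi_l$ show that these densities are $ch^{s+1}$-separated in $W_1$.

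Choose $h\asymp\eps^{1/(s+1)}$ so that the separation exceeds $4\eps$, and let $L$ be one more than the length needed to reach all these targets within $\eps$. Flows that serve different targets are more than $2\eps$ apart in the uniform metric. Hence
\begin{equation}\label{pack}
c\,\eps^{-d/(s+1)}\le\log\mathcal N(L,\eps).
\end{equation}
Take $s=0$ and apply Lemma~\ref{l:ent}. Under (A) we get $c\eps^{-d}\le(L+\log(1/\eps))^{d+2}$. Under (S) we get $e^{CL}\ge c\eps^{1-r}$. These are the stated bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{t:smooth}}
\begin{lem}\label{l:des}
Let $g$ be a density with values in $[1/6,4]$, and let the weights $w_i$ be as in Lemma~\ref{l:round}. If $N\ge CK^d$, there are points $y^i$ such that $\sum_iw_if(y^i)=\int fg$ for every trigonometric polynomial $f$ of degree at most $K$.
\end{lem}
\begin{proof}
We follow \cite{brv}. For $F$ of degree at most $K$ and $\rho\le1/K$, Taylor's series and Bernstein's inequality in $L^1$ give
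\begin{equation}\label{osc}
\int\sup_{|z|\le\rho}|F(x+z)-F(x)|\,dx\le C\rho\|\nabla F\|_1\le C\rho K\|F\|_1.
\end{equation}
Let $\mathcal F$ be the space of real $f$ of degree at most $K$ with $\int fg=0$, normed by $\|\nabla f\|_1$. Start from the points of Lemma~\ref{l:round}, which are coupled to $g$ within distance $\rho_0=CN^{-1/d}$. Move them by
$$\dot y=\nabla f(y)/\max(|\nabla f(y)|,1/24)$$
for time $\rho=c/K\ge\rho_0$, and call the result $y^i(f)$.

Suppose that $\|\nabla f\|_1=1$. By \eqref{osc}, initially $|\sum_iw_if(y^i)|\le C\rho_0$. By \eqref{osc} applied to $\nabla f$, throughout the motion
$$\frac d{dt}\sum_iw_if(y^i)\ge\sum_iw_i|\nabla f(y^i)|-\frac1{24}\ge\frac16-C\rho K-\frac1{24}\ge\frac1{24},$$
if $c$ is small. Thus $\sum_iw_if(y^i(f))\ge\rho/24-C\rho_0>0$. The map $f\mapsto\sum_iw_i\delta_{y^i(f)}$, from $\mathcal F$ to its dual, is continuous and pairs positively with $f$ on the unit sphere. By Brouwer's theorem it has a zero.
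\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:smooth}]
The lower bound follows from \eqref{pack} and Lemma~\ref{l:ent}. For the upper bound we use the following consequence of Jackson's theorem: two probability measures are within $C\eps$ in $W_1$ if their Fourier coefficients of degree at most $1/\eps$ differ by at most $\eps^{d+1}$.

\paragraph{Step 1: the target is close to a smoothed quadrature rule.}
Let $M=\lceil\eps^{-1/(s+1)}\rceil$. Let $p_M$ be a smooth Fourier cutoff of $p$ that has degree at most $M$ and keeps the frequencies of degree at most $M/2$. Then $\|p-p_M\|_\infty\le CM^{-s}$, so $1/3\le p_M\le3$. A 1-Lipschitz function is within $C/M$ of a polynomial of degree at most $M/2$. Hence $W_1(p,p_M)\le CM^{-s-1}\le C\eps$.

Put $\ell=\lceil C\log(1/\eps)\rceil$ and $K=20d\ell M$. Let $\gamma$ be the law of the vector with coordinates $K^{-1}\sum_{t=1}^\ell\sin\theta_{a,t}$, where the angles $\theta_{a,t}$ are independent and uniform. By Bernstein's inequality, $\|f-\gamma*f\|_\infty\le\|f\|_\infty/20$ for $f$ of degree at most $M$. A Neumann series gives a density $g$ with $\gamma*g=p_M$ and $\|g-p_M\|_\infty\le3/19$. In particular $1/6\le g\le4$.

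Choose $N\asymp K^d$ so that Lemmas~\ref{l:look} and~\ref{l:des} apply. Let $\nu=\sum_i\mu_0(A_i)\delta_{y^i}$ be the resulting quadrature rule for $g$. It has the same Fourier coefficients as $g$ up to degree $K$. Beyond that degree, $|\hat\gamma(m)|\le c_*^\ell$, where $c_*=\sup_{|t|\ge1}|\E e^{it\sin\theta}|<1$. Therefore $W_1(\gamma*\nu,p)\le C\eps$.

\paragraph{Step 2: moving to the nodes.}
Put $\eta=\eps^{3d+3}$, and fix $\kappa$ so that $N^{-\kappa}\le\eta$. Take $\Phi$ from Lemma~\ref{l:look}. Its length is $O(M^{d/(d+2)}\log^4(1/\eps))$. Let $\mu$ be the image under $\Phi$ of $\mu_0$ conditioned on $E$. Then $W_1(\mu,\nu)\le C\eps$. By \eqref{nocol}, two independent draws from $\mu$ are $N^{-C}$-separated except with probability $O(\eta)$.

For $\theta$ uniform, $z\in\T$ and $0\le A\le1$, the arcsine law gives
\begin{equation}\label{anti}
\PP(|z+A\sin\theta|\le\sigma)\le C\big(\sigma/\max(|z|,A)\big)^{1/2}.
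\end{equation}
Take $\sigma=\eps^C$ with $C$ large. The shear $x_2\gets x_2+\eps\sin(x_1+\theta)$ changes the difference $z_2$ of a pair by $2\eps\sin(z_1/2)$ times the sine of a uniform angle. By \eqref{anti}, for some $\theta$ it sends $\mu$ to a measure $\mu'$ with the following property: two independent draws are $\sigma$-separated in the coordinates $2,\dots,d$, except with probability $O(\eta)$. Also $W_1(\mu',\mu)\le\eps$.

\paragraph{Step 3: imitating the convolution.}
Fix a coordinate $a$ and some $b\ne a$. Let $U$ be the random map of Lemma~\ref{l:scr}, with parameter $\sigma$, on the $d-1\ge2$ coordinates other than $a$. Apply $U$, then $x_a\gets x_a+K^{-1}\sin x_b$, then $U^{-1}$. The only net effect is to add $K^{-1}\sin((Ux)_b)$ to $x_a$. Let $V$ perform this $\ell$ times for each of $a=1,\dots,d$ in turn, with independent copies of $U$. Then $\len V=O(\log^2(1/\eps))$.

Suppose $x,x'$ are $\sigma$-separated in the coordinates $2,\dots,d$. Their increments for $a=1$ are independent with the required law, up to an error $\ell\sigma$ in total variation. By \eqref{anti}, their first coordinates are then $\sigma$-separated, except with probability $O(\eta)$. These coordinates do not change afterwards, so the same argument applies to each $a\ge2$. Thus $(Vx,Vx')$ is within $O(\eta)$ in total variation of $(x+\xi,x'+\xi')$, where $\xi,\xi'$ are independent with law $\gamma$. Expanding the square gives
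$$\E\,\big|\widehat{V\mu'}(m)-\widehat{\gamma*\mu'}(m)\big|^2\le C\eta\qquad\text{for every }m.$$
The sum over $|m|_\infty\le1/\eps$ is at most $C\eps^{2d+3}\le\eps^{2d+2}$. So some realization satisfies $W_1(V\mu',\gamma*\mu')\le C\eps$. Convolution does not increase $W_1$, so Steps 1 and 2 give $W_1(V\mu',p)\le C\eps$. The mass outside $E$ adds an error $O(\eta)$. The composition of $\Phi$, the shear and $V$ therefore reaches accuracy $C\eps$ with the stated length.
\end{proof}

\end{document}
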